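# Uniform Consistency of Fractional Graph-Laplacian Regularization with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Laplacian learning extends $N$ labels to a random geometric graph with $n$ vertices and length scale $\varepsilon$ by minimizing the energy of the $s$-th power of the graph Laplacian. Weihs and Thorpe proved that the minimizers converge uniformly when $N$ is fixed, $s$ is large and $\varepsilon$ lies in a restricted range. We allow $N$ to grow at any rate, $s$ to be any positive number, and $\varepsilon$ to be any scale above the connectivity scale. The minimizers converge uniformly to a function that respects the labels if and only if $N/(n\varepsilon^{2s})\to\infty$. When this ratio has a finite limit, they converge uniformly on the unlabelled points to an explicit penalized minimizer or constant. We also prove error bounds and a maximum principle up to a constant. For growing $N$ and $s>d/2+1$, where $d$ is the dimension, the well-posedness statement assumes a smooth weight function.

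## 1 Introduction

In semi-supervised learning one observes feature vectors $\Omega_n=\{x_i\}_{i=1}^n$ and labels $\ell_i$ for the first $N$ of them. Graph methods join points at distance less than $\varepsilon$ and choose the smoothest extension of the labels. Laplace learning [25] measures smoothness by the Dirichlet energy of the graph Laplacian $\Delta_{n,\varepsilon}$. With few labels its output is nearly constant, apart from spikes at the labelled points [15]. Zhou and Belkin [24] therefore proposed to
$$
\text{minimize }\ \langle v,\Delta_{n,\varepsilon}^s v\rangle\quad\text{subject to } v(x_i)=\ell_i,\quad i\le N. \tag{1}
$$

Weihs and Thorpe [23, Theorem 3.2 and its corollary] analysed (1) on the $d$-dimensional torus, with a smooth density and fixed $N$. They proved uniform convergence to the constrained continuum minimizer if
$$
s>5d/2+4,\qquad n\varepsilon^{d+4}\gg\log n,\qquad n\varepsilon^{(s-1)/2}=O(1).
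$$
If $n\varepsilon^{2s}\to\infty$, they showed that minimizers bounded in $L^2$ approach constants along subsequences.

Our aim is to remove the restriction to a fixed number of labels while keeping almost sure uniform convergence. Theorem 3.1 shows that for every $s>0$ the limit is determined by
$$
\kappa_n=\frac{N}{n\varepsilon^{2s}}.
$$
The problem is well-posed if $\kappa_n\to\infty$ and ill-posed if $\kappa_n\to0$. In between, the constraints turn into a quadratic penalty. The theorem contains that of [23], but its main content is the case $N\to\infty$.

That case presents two difficulties. First, for $s>1$ there is no maximum principle, and the energy of the minimizers may diverge, so a Sobolev embedding gives no uniform control. We localize an $L^2$ estimate by a commutator argument instead. Second, random labels form tight clusters, on which high-order interpolation is badly conditioned. We prove by a blow-up argument that the graph is essentially no worse conditioned on a cluster than polynomial interpolation is.

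Section 2 collects background and related work. Section 3 gives the setting and the results, and Section 4 contains the proofs.

## 2 Background

### 2.1 Discrete-to-Continuum Convergence

We say that $v_n:\Omega_n\to\mathbb R$ converges *uniformly* to a continuous function $v$ if $\max_{\Omega_n}|v_n-v|\to0$. For weaker notions we use the extension $\hat v_n=v_n\circ T_n$, where $T_n:\Omega\to\Omega_n$ is the transport map of Lemma 4.1. Convergence of $\hat v_n$ in $L^2$ is the $\mathrm{TL}^2$ convergence of [8], and it follows from uniform convergence.

### 2.2 Two Classical Tools

Let $\rho$ be a positive Lipschitz probability density on the torus $\Omega$, and let $d\mu=\rho\,dx$. The operator $\Delta_\rho v=-\rho^{-1}\operatorname{div}(\rho^2\nabla v)$ is self-adjoint on $L^2(\mu)$ with compact resolvent. Its heat kernel is continuous and satisfies Gaussian upper bounds for times at most one [1, 16]. Consequently:

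- $e^{-\theta\Delta_\rho}$ maps $L^2$ into $C(\Omega)$ for $\theta>0$;
- the eigenfunctions span a dense subspace of $C(\Omega)$;
- $\mathcal H^s=\operatorname{dom}\Delta_\rho^{s/2}$ embeds continuously in $C(\Omega)$ if $s>d/2$.

We also use Kergin interpolation [14]. Given $k$ points in a closed ball $B\subset\mathbb R^d$ and $F\in C^k(B)$, some polynomial of degree less than $k$ agrees with $F$ at these points and has coefficients bounded by $C(k,B)\|F\|_{C^k(B)}$. The constant does not depend on the points.

### 2.3 Related Works

The need for an upper bound on $\varepsilon$ was found by Slepčev and Thorpe [20] for the $p$-Laplacian. Dunlop, Slepčev, Stuart and Thorpe [7] proved $\Gamma$-convergence of the unconstrained fractional energies, and ill-posedness of related problems with finitely many labels. Weihs, Bertozzi and Thorpe [21, 22] extended the analysis of [23] to sums of powers of Laplacians and to truncated energies.

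For a growing number of labels, the closest work is that of Calder, Slepčev and Thorpe [4], who identified the threshold $N/n\asymp\varepsilon^2$ for $s=1$. Above it, they prove uniform convergence if $n\varepsilon^{d+2}\gg\log n$, and $L^2$ convergence if $N\varepsilon^d\gg\log n$. On denser graphs they obtain the rate $\varepsilon\sqrt{n/N}$ up to a logarithm. Their uniform estimates use random walks and the maximum principle. They also treat boundaries and labels confined to a subdomain, which we do not.

Heat kernel and Sobolev estimates on geometric graphs appear in [2, 13]. Continuum kernel interpolation at quasi-uniform points has bounded Lebesgue constants [11]. The penalty in our critical case is an analogue of the "strange term" of Cioranescu and Murat [5].

Several techniques below are borrowed. The auxiliary density in Lemma 4.1 follows [3], and Lemma 4.5(i) is a form of the spectral convergence in [9]. Lemma 4.3 adapts the methods of Nash, Davies and Grigor'yan [6, 10, 16]. Passing from $L^2$ to $L^\infty$ invertibility by commutators goes back to Sjöstrand [19]; see also [17]. Lemma 4.10 uses Simon's scaling method [18], and its product of distances is the one that governs clustered Vandermonde matrices [12].

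## 3 Main Results

### 3.1 Notation and Setting

Let $\mu_n$ be the empirical measure of $\Omega_n$, and $\mu_Z$ that of the labelled set $Z=\{x_1,\dots,x_N\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_n)$, and $\|\cdot\|_Z$ for the norm of $L^2(\mu_Z)$. With $\eta_\varepsilon(z)=\varepsilon^{-d}\eta(|z|/\varepsilon)$ and $\sigma_\eta=d^{-1}\int\eta(|z|)|z|^2dz$, the graph Laplacian $L=\Delta_{n,\varepsilon}$ is
$$
Lv(x)=\frac{2}{\sigma_\eta\varepsilon^2}\int\eta_\varepsilon(x-y)\,(v(x)-v(y))\,d\mu_n(y).
$$
The energies are $\mathcal E(v)=\langle v,L^sv\rangle$ and $\mathcal E_\infty(v)=\|\Delta_\rho^{s/2}v\|^2_{L^2(\mu)}$. On a connected graph, (1) has a unique minimizer $u_n$, and $L^su_n=0$ outside $Z$. We set
$$
a=\frac{2\rho}{\sigma_\eta},\qquad r=\kappa_n^{-1/(2s)}=\varepsilon\Big(\frac nN\Big)^{1/(2s)},\qquad h=N^{-1/d}.
$$

### 3.2 Assumptions

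- **S.1** $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Its distance is written $|x-y|$.
- **M.1** The probability measure $\mu$ has a positive Lipschitz density $\rho$.
- **D.1** The points $x_1,x_2,\dots$ are independent with law $\mu$.
- **D.2** The number $N=N_n\in[1,n)$ is constant or tends to infinity. The labels are $\ell_i=g(x_i)$ with $g$ Lipschitz.
- **W.1** The function $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\eta(1/2)>0$ and $\int\eta(|z|)dz=1$.
- **L.1** $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon^d/\log n\to\infty$.

These assumptions are in force throughout. The next one is used only where stated.

- **W.2** Either $s\le d/2+1$, or $z\mapsto\eta(|z|)$ is $C^\infty$.

We put $\pi=\mu$ if $N\to\infty$, and $\pi=\mu_Z$ if $N$ is constant. The exceptional null sets below do not depend on $g$, so for constant $N$ the labels are arbitrary.

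### 3.3 Main Results

**Theorem 3.1. Consistency with any number of labels.** *Let $s>0$ and $\kappa_n\to\kappa\in[0,\infty]$. If $N\to\infty$ and $\kappa=\infty$, assume W.2. Then, almost surely,*
$$
\max_{N<i\le n}|u_n(x_i)-u(x_i)|\to0,
$$
*and $u_n\to u$ in $\mathrm{TL}^2$, where $u$ is the following continuous function.*

1. *Well-posed case, $\kappa=\infty$. If $N\to\infty$, then $u=g$. If $N$ is constant, then $u$ is the minimizer of $\mathcal E_\infty$ subject to $u=g$ on $Z$. The convergence is uniform on all of $\Omega_n$.*
2. *Critical case, $0<\kappa<\infty$. The function $u$ is the minimizer over $\mathcal H^s$ of*
$$
\mathcal E_\infty(v)+\kappa\int a^s(v-g)^2\,d\pi .
$$
3. *Ill-posed case, $\kappa=0$. The function $u$ is the constant $\int\rho^sg\,d\pi\big/\int\rho^s\,d\pi$.*

For constant $N$, L.1 and $\kappa>0$ force $s>d/2$, so the point values above are defined.

**Corollary 3.2. The threshold is sharp.** *Assume W.2, let $N\to\infty$, and let $g$ be non-constant. Almost surely, $u_n\to g$ uniformly if and only if $n\varepsilon^{2s}/N\to0$.*

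For the quantitative statement, let $\Psi(t)=t^{\min(1,2s)}$ if $s\ne1/2$, and $\Psi(t)=t\log(2/t)$ if $s=1/2$.

**Theorem 3.3. Stability and rates.** *Let $N\to\infty$ and $\kappa_n\to\infty$. There are $C,c>0$, depending only on $d,s,\rho,\eta$, such that almost surely the following hold for all large $n$.*

1. *If $r\ge h\log^3N$, then $\|u_n-g\|_\infty\le C\operatorname{Lip}(g)\Psi(r)$. Moreover, $\|u_n\|_\infty\le C\max_i|\ell_i|$ for arbitrary real labels.*
2. *If $r\ge h\log^3N$ and $N/n\to0$, then some $1$-Lipschitz $g$, depending on $n$, has $\|u_n-g\|_\infty\ge cr$.*
3. *If $r<h\log^3N$ and W.2 holds, then $\|u_n-g\|_\infty\le\operatorname{Lip}(g)N^{-c}$.*

**Remark 3.4. Comparison.** The hypotheses of the well-posed and ill-posed cases in [23] imply those of cases 1 and 3 of Theorem 3.1. For $s>1/2$, the first two parts of Theorem 3.3 identify the worst-case error as $\varepsilon(n/N)^{1/(2s)}$, up to constants. For $s=1$ this is the rate of [4] without the logarithm.

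**Remark 3.5. Limitations.** Smoothness of $\eta$ is used only when $s>d/2+1$, $N\to\infty$ and $h^4\le\varepsilon\le r<h^{1+b}$, for a small $b=b(d,s)>0$. We do not know whether it is needed there. We make no claim that the exponent in Theorem 3.3(3) is optimal.

## 4 Proofs

Probability enters only through Lemma 4.1. Afterwards we fix a realization satisfying that lemma and take $n$ large. Constants $C,c$ are independent of $n$; for constant $N$ they may depend on $Z$.

Kernels are taken with respect to $\mu_n$, and $\delta_x=n\mathbf 1_{\{x\}}$. For $\alpha:Z\to\mathbb R$ put $\nu_\alpha=N^{-1}\sum_{z\in Z}\alpha(z)\delta_z$, so that
$$
\langle\nu_\alpha,v\rangle=\int\alpha v\,d\mu_Z,\qquad\|\nu_\alpha\|^2=\frac nN\|\alpha\|_Z^2 .
$$
We use the identity $N/n=(\varepsilon/r)^{2s}$ and the abbreviations
$$
\tau=n\varepsilon^{2s}=Nr^{2s},\qquad \bar r=\max(r,h\log^3N),\qquad\varsigma=\min(s,1).
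$$

### 4.1 Background Results

#### 4.1.1 Geometry of the Sample

**Lemma 4.1. Almost sure estimates.** *Almost surely the following hold for large $n$.*

(a) *There are densities $\rho_n$, and maps $T_n$ pushing $\rho_n\,dx$ to $\mu_n$, with $\|\rho_n-\rho\|_\infty\to0$ and $\|T_n-\mathrm{Id}\|_\infty=o(\varepsilon)$.*

(b) *If $N\to\infty$, every ball of radius $t$ contains at most $C(Nt^d+\log N)$ points of $Z$. It contains at least $cNt^d$ of them if $h\log N\le t\le1$.*

(c) *If $N\to\infty$ and $\gamma>0$ is fixed, then $\prod_{z'\in Z\setminus\{z\}}\min(1,|z-z'|/h)\ge h^{1+\gamma}$ for every $z\in Z$.*

*Proof.* (a) Choose $\iota_n\to0$ with $\iota_n^{d+2}n\varepsilon^d/\log n\to\infty$, and tile $\Omega$ by cubes $Q$ of side comparable to $\iota_n\varepsilon$. By Chernoff's bound and Borel–Cantelli, eventually $|\mu_n(Q)/\mu(Q)-1|\le\iota_n$ for all $Q$. Set $\rho_n=\rho\,\mu_n(Q)/\mu(Q)$ on $Q$, and transport within each cube.

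(b) Apply Chernoff's bound to the $O(N)$ dyadic cubes of side at least $h/2$, and use Borel–Cantelli in $N$.

(c) Let $Y_i=\prod_{j\le2N,\,j\ne i}\max(1,h/|x_i-x_j|)$. For $0<p<d$, conditioning on $x_i$ gives $\mathbb EY_i^p\le(1+C_ph^d)^{2N}\le C_p'$. Hence
$$
\mathbb P\Big(\max_{i\le2N}Y_i>h^{-1-\gamma}\Big)\le CN^{1-p(1+\gamma)/d}.
$$
For $p$ close to $d$ this is summable over $N=2^l$. The bound for $N=2^l$ implies (c) for all numbers of labels in $[2^l,2^{l+1}]$. It suffices to consider rational $\gamma$. ∎

By (a), $\mu_n(B(x,t))\le Ct^d$ for $t\ge\varepsilon$. Also, for every bounded, compactly supported and almost everywhere continuous $\phi$,
$$
\varepsilon^{-d}\int\phi\Big(\frac{y-x}\varepsilon\Big)d\mu_n(y)\to\rho(x)\int\phi\qquad\text{uniformly in }x\in\Omega. \tag{2}
$$
The convergence is uniform over equi-Lipschitz families with a common compact support.

Write $L=D-W$, where $W$ has kernel $2\sigma_\eta^{-1}\varepsilon^{-2}\eta_\varepsilon(x-y)$ and $D$ is multiplication by
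$$
D(x)=\varepsilon^{-2}a_n(x),\qquad a_n(x)=\frac2{\sigma_\eta}\int\eta_\varepsilon(x-y)\,d\mu_n(y).
$$
Then $a_n\to a$ uniformly and $0\le L\le C\varepsilon^{-2}$. Let $L_\varepsilon$ be defined like $L$, with $\mu$ in place of $\mu_n$.

**Lemma 4.2. Energy estimates.** *For $v:\Omega_n\to\mathbb R$ and $t\ge\varepsilon$,*
$$
t^{-d}\int_{|z|\le t}\|\hat v(\cdot+z)-\hat v\|_{L^2}^2\,dz\le Ct^2\langle v,Lv\rangle. \tag{3}
$$
*The second eigenvalue of $L$ is at least $c$, and for $\varepsilon\le t\le1$,*
$$
\|v\|^2\le Ct^2\langle v,Lv\rangle+Ct^{-d}\|v\|_{L^1(\mu_n)}^2. \tag{4}
$$
*If $\varphi$ is Lipschitz and supported in a ball of radius $t\ge\varepsilon$, possibly all of $\Omega$, then*
$$
\Big|\langle v,L\varphi\rangle-\int\hat v\,L_\varepsilon\varphi\,d\mu\Big|\le o(1)\,t^{d/2}\operatorname{Lip}(\varphi)\langle v,Lv\rangle^{1/2}. \tag{5}
$$

*Proof.* For $t\in[\varepsilon/8,\varepsilon/4]$, (3) follows from $\eta(1/2)>0$ and Lemma 4.1(a). For larger $t$, divide $z$ into $\lceil4t/\varepsilon\rceil$ equal steps. Taking $t=\sqrt d$ gives the spectral gap. Comparing $\hat v$ with its averages over balls of radius $t$ gives (4).

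After symmetrization, both terms in (5) have the form $\varepsilon^{-2}\iint(\hat v(x)-\hat v(y))k(x,y)\,dx\,dy$. The two functions $k$ vanish for $x$ outside a set of volume $Ct^d$. They differ by at most $\operatorname{Lip}(\varphi)\varepsilon^{1-d}\phi_n((x-y)/\varepsilon)$, where the $\phi_n$ are uniformly bounded and supported in $B(0,2)$. By Lemma 4.1(a) and the almost everywhere continuity of $\eta$, we can take $\phi_n\to0$ almost everywhere. Now apply Cauchy–Schwarz and (3). ∎

#### 4.1.2 The Heat Kernel

We write $P_t=e^{-t^2L}$. This operator is Markov.

**Lemma 4.3. Heat kernel bounds.** *If $\operatorname{Lip}(\psi)=O(1/\varepsilon)$, then*
$$
\|e^\psi e^{-\theta L}v\|\le e^{C\theta\operatorname{Lip}(\psi)^2}\|e^\psi v\|. \tag{6}
$$
*Moreover $e^{-\theta L}=e^{-\theta D}+Q_\theta$, where the kernel of $Q_\theta$ satisfies*
$$
0\le q_\theta(x,y)\le C(1+\varrho^{-d})e^{-|x-y|/\varrho},\qquad\varrho=\max(\varepsilon,\sqrt\theta). \tag{7}
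$$

*Proof.* The symmetric part of $e^\psi Le^{-\psi}$ differs from $L$ by the kernel $W(x,y)(\cosh(\psi(x)-\psi(y))-1)$, whose operator norm is at most $C\operatorname{Lip}(\psi)^2$. This gives (6).

Let $f^y=\varepsilon^2W\delta_y$, so that $0\le f^y\le C\varepsilon^{-d}\mathbf 1_{\{|\cdot-y|\le\varepsilon\}}$. The heat flow preserves its mass. By (4), $F(\theta)=\|e^{-\theta L}f^y\|^2$ satisfies $F'\le-ct^{-2}(F-Ct^{-d})$ for every $t\in[\varepsilon,1]$. Take $t^2=\varepsilon^2+c'\theta$ with $c'$ small. A large multiple of $t^{-d}$ is then a supersolution, so $F(\theta)\le C(\varepsilon^2+\theta)^{-d/2}$ for $\theta\le1$.

Put $\Phi(t)=t^{d/2}\|e^{|\cdot-y|/t}P_tf^y\|$. By (6), $\Phi(\varepsilon)\le C$. By (6) and Cauchy–Schwarz,
$$
\Phi(2t)\le Ct^{d/2}\|e^{|\cdot-y|/(2t)}P_tf^y\|\le C\Phi(t)^{1/2}\qquad(\varepsilon\le t\le1).
$$
So $\Phi$ is bounded at the dyadic multiples of $\varepsilon$ up to one. Using (6) at intermediate times, and the monotonicity of $F$ for $\theta>1$, we obtain
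$$
\|e^{|\cdot-y|/\varrho}e^{-\theta L}f^y\|^2\le C(1+\varrho^{-d})\qquad(\theta\ge0). \tag{8}
$$
Two applications of Duhamel's formula give
$$
q_\theta(x,y)=\int_0^\theta e^{-\theta_1D(x)-(\theta-\theta_1)D(y)}W(x,y)\,d\theta_1+\varepsilon^{-4}\iint_{\theta_1+\theta_2\le\theta}e^{-\theta_1D(x)-\theta_2D(y)}\langle f^x,e^{-(\theta-\theta_1-\theta_2)L}f^y\rangle\,d\theta_1d\theta_2 .
$$
The first term satisfies (7) because $D\ge c\varepsilon^{-2}$. By (8), applied at half the time to each factor, the inner product is at most the right side of (7) times $C(1+(\theta_1+\theta_2)/\varepsilon^2)^{d/2}$. Integrating proves (7). ∎

#### 4.1.3 A Local Inverse of $L^s$

Fix $t\in[\varepsilon,1]$ and an integer $m>s+d$. Let $X=(1+t^2L)^{-1}$, and let $b_0=1,b_1,\dots$ be the positive Taylor coefficients of $(1-x)^{-s}$. Define
$$
G=X^s\sum_{k<m}b_kX^k,\qquad A=1-t^{2s}L^sG=\sum_{k\ge m}c_kX^k .
$$
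The last expansion holds with $|c_k|\le Ck^{-1-s}$, because $t^{2s}L^sX^s=(1-X)^s$. Every $v$ satisfies
$$
v=Av+G(t^{2s}L^sv). \tag{9}
$$
Also $X^s\le G\le CX^s$, $\|G^{-1}A\|\le C$ and $A1=1$, and $A$ is uniformly bounded on $L^\infty$.

Since $X^p=\Gamma(p)^{-1}\int_0^\infty\theta^{p-1}e^{-\theta}e^{-\theta t^2L}d\theta$, Lemma 4.3 splits each of these operators into two parts. The first is the same function of $D$, written $G(D)$, $A(D)$ and so on. The second is an integral operator, whose kernel is written $G^\circ$, $A^\circ$ and so on. Note that $G(D)\asymp(\varepsilon/t)^{2s}$ and $1-A(D)\ge c$. Set
$$
k_t(x,y)=t^{-d}(1+|x-y|/t)^{-d-2s}.
$$

**Lemma 4.4. Kernel bounds.**

(i) *If $j\ge0$ is an integer and $m-j>d$, then $|(X^{-j}A)^\circ|\le Ck_t$. In particular, $\|g-Ag\|_\infty\le C\operatorname{Lip}(g)\Psi(t)$.*

(ii) *For $|x-y|\ge t$, the kernels $G^\circ$ and $(X^j)^\circ$ are at most $Ct^{-d}\exp(-c(|x-y|/t)^{2/3})$.*

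(iii) *For $0\le t'\le t$ write $G^\circ=G_1+G_2$, where $G_1$ collects the heat times below $t'^2$. Then*
$$
G_2\le Ck_t\Big(1+\int_{t'/t}^1\varrho^{2s-d-1}d\varrho\Big),\qquad\sup_x\int G_1(x,z)\,d\mu_Z(z)\le C\,\frac{Nt'^{2s}+o(\tau)+\Theta(t')}{Nt^{2s}}.
$$
*Here $\Theta(t')=0$ if $s<d/2$, or if $s=d/2$ and $t'\le h^3$. Otherwise $\Theta(t')=t'^{2s-d}\log^2(2N)$.*

*Proof.* As a mixture of the operators $e^{-\theta t^2L}$, the operator $X^{-j}A$ has density bounded in absolute value by $C\min(\theta^{m-j-1},\theta^{-1-s})$. The density for $G$ is at most $C\theta^{s-1}e^{-\theta/2}$. Integrating (7) against these densities gives the kernel bound in (i), all of (ii), and the bound on $G_2$. For (ii) we use $\theta+R/\sqrt\theta\ge cR^{2/3}$. Since $A1=1$, we also have $|g-Ag|(x)\le C\int k_t(x,y)|g(x)-g(y)|\,d\mu_n(y)$, which completes (i).

For $G_1$, Lemma 4.1(b) gives $\sum_{z\in Z}e^{-|x-z|/\varrho}\le C(N\varrho^d+\log(2N))$. If $\varrho\le h^3$ the sum is at most $C$, since the labels are $h^3$-separated by Lemma 4.1(c). Both bounds are trivial for constant $N$. Therefore
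$$
\sum_{z\in Z}\int_0^{t'^2}\theta^{s-1}q_\theta(x,z)\,d\theta\le CNt'^{2s}+C\varepsilon^{2s-d}\log n+C\int_\varepsilon^{\max(\varepsilon,t')}\varrho^{2s-d-1}\big(1+\mathbf 1_{\{\varrho>h^3\}}\log N\big)d\varrho .
$$
By L.1, $\varepsilon^{2s-d}\log n=o(\tau)$ and $\log(1/\varepsilon)\le\log n$. Evaluating the last integral proves (iii). ∎

### 4.2 Compactness

**Lemma 4.5. Convergence at unit scale.** *Suppose that $\hat f_n\rightharpoonup f$ in $L^2$.*

(i) *If $\phi\in C_0([0,\infty))$, then $\phi(L)f_n\to\phi(\Delta_\rho)f$ in $\mathrm{TL}^2$.*

(ii) *If also $\|f_n\|_\infty\le C$, then $P_tf_n\to e^{-t^2\Delta_\rho}f$ uniformly for each fixed $t>0$.*

*Proof.* (i) The functions $v_n=(1+L)^{-1}f_n$ have bounded norm and bounded Dirichlet energy. By (3), $\hat v_n$ is precompact in $L^2$ and its limit points lie in $H^1$. For smooth $\varphi$, Taylor's formula and Rademacher's theorem give $L_\varepsilon\varphi\to\Delta_\rho\varphi$ boundedly and almost everywhere. By (5), each limit point $v$ solves $v+\Delta_\rho v=f$. This proves (i) for $\phi(\lambda)=(1+\lambda)^{-1}$. Iteration and the Stone–Weierstrass theorem give the general case.

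(ii) By (7), $\|P_tF\|_\infty\le o(1)\|F\|_\infty+C_t\|F\|$. Let $V_n=P_tf_n$, and let $V$ be its continuous limit. Write
$$
V_n-V=P_{t/\sqrt2}(1-P_{t'})P_{t/\sqrt2}f_n+P_{t'}(V_n-V)+(P_{t'}-1)V .
$$
In the supremum norm, the first term is at most $o(1)+C_tt'^2$, and the second tends to zero. The third is small for small $t'$, by (7) and uniform continuity. ∎

We also need a version at vanishing scales. Let $t=t_n\to0$ and $y=y_n\to y_\infty$, and assume that either $\varepsilon/t\to0$ or $t=\varepsilon$. In these two cases put, respectively,
$$
\mathfrak p(\zeta)=\rho(y_\infty)|\zeta|^2,\qquad\mathfrak p(\zeta)=a(y_\infty)\int\eta(|z|)(1-\cos(\zeta\cdot z))\,dz .
$$
Then $0\le\mathfrak p\le C|\zeta|^2$. Let $\mathcal L$ be the Fourier multiplier $\mathfrak p$ on $\mathbb R^d$. Define $v^\sharp(\xi)=\hat v(y+t\xi)$ on $[-\frac1{2t},\frac1{2t})^d$, and $v^\sharp=0$ elsewhere.

**Lemma 4.6. Convergence after blow-up.** *Suppose that $e^{-|\xi|/2}v_n^\sharp$ is bounded in $L^2(\mathbb R^d)$, and that $v_n^\sharp$ converges weakly on bounded sets to some $V\in L^2(\mathbb R^d)$. Then for each $\theta>0$, $(P_{\theta t}v_n)^\sharp\to e^{-\theta^2\mathcal L}V$ weakly on bounded sets. If $\varepsilon/t\to0$, the convergence is strong in $L^2_{\rm loc}$.*

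*Proof.* By (6) with $\psi=-|\cdot-y|/t$, the part of $v_n$ outside $B(y,Rt)$ contributes $O(e^{-R/2})$ on each bounded set. We may therefore assume that $v_n^\sharp$ is bounded in $L^2(\mathbb R^d)$.

Let $w_n(\sigma)=e^{-\sigma t^2L}v_n$. The spectral theorem gives $t^{2-d}\langle w_n,Lw_n\rangle\le C/\sigma$. For $\varphi\in C_c^\infty(\mathbb R^d)$ put $\varphi_t=\varphi((\cdot-y)/t)$. Then $t^2L_\varepsilon\varphi_t(y+t\,\cdot)\to\mathcal L\varphi$ uniformly, with supports in a fixed ball. By (5),
$$
\frac d{d\sigma}\,t^{-d}\langle w_n,\varphi_t\rangle=-\rho(y_\infty)\int w_n^\sharp\,\mathcal L\varphi\,d\xi+o(1)(1+\sigma^{-1/2}).
$$
The error is integrable at $\sigma=0$. By Arzelà–Ascoli, a subsequence of $w_n^\sharp$ converges weakly, at every time, to an $L^2$-bounded weak solution of $\partial_\sigma w=-\mathcal Lw$ with $w(0)=V$. This solution is unique by the Fourier transform. If $\varepsilon/t\to0$, then (3) and the energy bound give compactness in $L^2_{\rm loc}$. ∎

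### 4.3 Bounds on Minimizers

**Lemma 4.7. Sampling inequalities.** *For every $v:\Omega_n\to\mathbb R$,*
$$
\|v\|_Z^2\le C(1+\kappa_n^{-1})\big(\|v\|^2+\mathcal E(v)\big). \tag{10}
$$
*If $N\to\infty$, $\kappa_n\to\infty$ and $t=\bar r$, then $\sup_x\int G^\circ(x,z)\,d\mu_Z(z)\le C$, and*
$$
\|v\|^2\le C\big(\|v\|_Z^2+\bar r^{2s}\mathcal E(v)\big). \tag{11}
$$

*Proof.* Take $t=1$ or $t=\bar r$, respectively. Lemma 4.4(iii) with $t'=t$ gives $\int G^\circ d\mu_Z\le C(1+(r/t)^{2s})$. Also $(n/N)G(D)\asymp(r/t)^{2s}$. Schur's test yields $\langle\nu_\alpha,G\nu_\alpha\rangle\le C(1+(r/t)^{2s})\|\alpha\|_Z^2$. By duality,
$$
\|v\|_Z^2\le C(1+(r/t)^{2s})\big(\|v\|^2+t^{2s}\mathcal E(v)\big). \tag{12}
$$
This proves (10).

Now let $t=\bar r$. The kernel $q_{t^2}(z,\cdot)$ has mass at least $c$. So for $y\in\Omega_n$ and $z\in Z\cap B(y,t)$, (7) gives
$$
c\,v(y)^2\le v(z)^2+P_tv(z)^2+t^{-d}\int e^{-|x-y|/t}|v(x)-v(y)|^2d\mu_n(x).
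$$
Average over the at least $cNt^d$ such points $z$, integrate in $y$, and use (3) at the multiples of $t$. The result is
$$
\|v\|^2\le C\|v\|_Z^2+C\|(1-P_t)v\|_Z^2+Ct^2\langle v,Lv\rangle .
$$
Apply this to $v_0=\mathbf 1_{[0,(Mt)^{-2}]}(L)v$. By (12), the last two terms are at most $CM^{-2}\|v_0\|^2$. Thus $\|v_0\|\le C\|v_0\|_Z$ for a large fixed $M$. By the spectral theorem and (12), $\|v-v_0\|^2+\|v-v_0\|_Z^2\le Ct^{2s}\mathcal E(v)$. This proves (11). ∎

**Lemma 4.8. Commutator estimate.** *Let $\mathfrak m$ be a measure on $\Omega_n$ with $\mathfrak m(B(x,\varrho))\le C\varrho^d$ for $\varrho\ge t$. Let $k\ge0$ be a symmetric kernel with $\sup_x\int k(x,y)\,d\mathfrak m(y)\le C$, and with $k\le Ck_t$ for $|x-y|\ge t$. For $R\ge t$ and $y_0\in\Omega$ put*
$$
\chi=\min\big(1,(2-|\cdot-y_0|/R)_+\big),\qquad\|F\|_{(R)}=\sup_y\|F\mathbf 1_{B(y,R)}\|_{L^2(\mathfrak m)}.
$$
*Then*
$$
\Big\|\int k(\cdot,y)\,|\chi(\cdot)-\chi(y)|\,|F(y)|\,d\mathfrak m(y)\Big\|_{L^2(\mathfrak m)}\le C(t/R)^\varsigma\|F\|_{(R)} .
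$$
*Moreover, $\sup_x\int k_t(x,y)|F(y)|\,d\mathfrak m(y)\le Ct^{-d/2}\|F\|_{(R)}$.*

*Proof.* Let $\phi(x)=\int k(x,y)|\chi(x)-\chi(y)|\,d\mathfrak m(y)$. For $|x-y_0|\le4R$ use $|\chi(x)-\chi(y)|\le(|x-y|/R)^\varsigma$ and $\varsigma<2s$. For other $x$ use the support of $\chi$. This gives
$$
\phi(x)\le C(t/R)^\varsigma(1+|x-y_0|/R)^{-d-2s}.
$$
By Cauchy–Schwarz and symmetry, the square of the first quantity in the lemma is at most $\|\phi\|_\infty\int\phi F^2d\mathfrak m$. Sum over a covering by balls of radius $R$. The last assertion follows from Cauchy–Schwarz on a covering by balls of radius $t$. ∎

**Proposition 4.9. Uniform stability.** *Let $N\to\infty$, $\kappa_n\to\infty$ and $t=\bar r$. For any $f:\Omega_n\to\mathbb R$, the minimizer $u_n$ with labels $f|_Z$ satisfies*
$$
\|u_n-f\|_\infty\le C(\bar r/r)^{C_1}\|f-Af\|_\infty,\qquad C_1=C_1(d,s).
$$

*Proof.* Put $\vartheta=(r/t)^{2s}\le1$ and $\mathfrak m=\mu_n+\mu_Z$. Write $t^{2s}L^su_n=\nu_\alpha$. By (9), the functions $v=u_n-f$ and $p=Af-f$ satisfy
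$$
v=Av+G\nu_\alpha+p,\qquad v|_Z=0. \tag{13}
$$

*Step 1: an $L^2$ bound for every solution of (13).* The function $v'=v-p$ satisfies $t^{2s}L^sv'=\nu_\alpha+G^{-1}Ap$ and equals $-p$ on $Z$. Let $e^2=t^{2s}\mathcal E(v')$ and $p_*=\|p\|_{L^2(\mathfrak m)}$. Testing with $v'$, using (11), and using $L\le C\varepsilon^{-2}$ give, in turn,
$$
e^2\le p_*\|\alpha\|_Z+Cp_*\|v'\|,\qquad\|v'\|\le C(p_*+e),\qquad\|\alpha\|_Z\le C(\vartheta^{-1/2}e+p_*).
$$
Hence $e\le C\vartheta^{-1/2}p_*$. The function $F=|v|+|\alpha|\mathbf 1_Z$ therefore satisfies $\|F\|_{L^2(\mathfrak m)}\le C\vartheta^{-1}p_*$.

*Step 2: localization.* The pair $(\chi v,\chi\alpha)$ solves (13) with $p$ replaced by $\chi p+[\chi,A]v+[\chi,G]\nu_\alpha$. The parts $A(D)$ and $G(D)$ commute with $\chi$. Step 1 and Lemma 4.8, with $k=|A^\circ|+G^\circ$, give
$$
\|F\|_{(R)}\le C\vartheta^{-1}\big(R^{d/2}\|p\|_\infty+(t/R)^\varsigma\|F\|_{(R)}\big).
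$$
Take $R$ to be a large multiple of $\vartheta^{-1/\varsigma}t$ and absorb the last term. Then
$$
\sup_x\int k_t(x,y)F(y)\,d\mathfrak m(y)\le C\vartheta^{-1-d/(2\varsigma)}\|p\|_\infty. \tag{14}
$$

*Step 3: pointwise bounds.* Let $\mathsf d=(n/N)G(D)\asymp\vartheta$. We choose $t'$ in Lemma 4.4(iii) so that
$$
\sup_x\int G_1\,d\mu_Z\le\tfrac12\min\mathsf d,\qquad G_2\le C(t/r)^dk_t .
$$

- If $s>d/2$, take $t'=0$.
- If $s<d/2$, take a small multiple of $r$.
- If $s=d/2$ and $r\ge h\log^2N$, do the same. Here $\log^2N=o(\tau)$.
- If $s=d/2$ and $r<h\log^2N$, take $t'=h^3$. Here $G_2\le C(\log N)k_t$ and $\log N\le t/r$.

Equation (13) reads
$$
(1-A(D))v-\mathsf d\,\alpha\mathbf 1_Z=\int A^\circ v\,d\mu_n+\int(G_1+G_2)\alpha\,d\mu_Z+p .
$$
Evaluate this at a point of $Z$ where $|\alpha|$ is largest, absorb the $G_1$ term, and use (14). This bounds $\|\alpha\|_\infty$ by $C\|p\|_\infty$ times a fixed power of $t/r$. Since $1-A(D)\ge c$, evaluating outside $Z$ gives a bound of the same form for $\|v\|_\infty$. ∎

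### 4.4 Clusters of Labels

Proposition 4.9 loses too much when $r$ is far below $h$. In that regime we need a lower bound on the interaction matrix of a cluster.

**Lemma 4.10. Conditioning of a cluster.** *Fix $k\ge1$ and $\gamma\in(0,1)$. Let $t_1\to0$ and $t_0/t_1\to0$. Let $S=S_n\subset\Omega_n$ have $k$ points and diameter tending to zero. Assume one of the following.*

(a) *$t_0=\varepsilon$ and $z\mapsto\eta(|z|)$ is smooth.*

(b) *$\varepsilon/t_0\to0$, and the minimal separation of $S$ divided by $t_0$ tends to infinity.*

*Then there is $c>0$ such that, for large $n$, every $\nu=\sum_{y\in S}\alpha_y\delta_y$ satisfies*
$$
t_1^{d/2}\|P_{t_1}\nu\|\ge c\,(t_0/t_1)^\gamma\max_{y\in S}\Big(|\alpha_y|\prod_{z\in S\setminus\{y\}}\min(1,|y-z|/t_1)\Big). \tag{15}
$$

*Proof.* Suppose that the ratio of the two sides, taken with $c=1$, tends to zero along a subsequence. We pass to further subsequences freely. Then $S$ shrinks to a point $y_\infty$, and it splits into groups $J$ of diameter $O(t_0)$ whose mutual distances are $\gg t_0$. In case (b) the groups are singletons. Choose $y_J\in J$ and define
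$$
m_J=\max_{|\beta|<|J|}\Big|\sum_{y\in J}\alpha_y\Big(\frac{y-y_J}{t_0}\Big)^\beta\Big|,\qquad
\omega_t(x)=\Big(\frac t{t_1}\Big)^{\gamma-1}\prod_{z\in S}\min\Big(1,\frac{t+|x-z|}{t_1}\Big).
$$
Put $m_*=\max_J\omega_{t_0}(y_J)m_J$. We have $\omega_{t_1}=1$, the function $\log\omega_t$ is $(k/t)$-Lipschitz, and $\omega_{t'}\asymp\omega_t$ for $t'\in[t,2t]$. Also
$$
\omega_t(x)\le(1+|x-y|/t)^k\,\omega_t(y). \tag{16}
$$
For $y\in J$, testing against the polynomial $\prod_{z\in J\setminus\{y\}}\frac{(x-z)\cdot(y-z)}{t_0|y-z|}$ gives $|\alpha_y|\prod_{z\in J\setminus\{y\}}(|y-z|/t_0)\le Cm_J$. So the right side of (15) is at most $Cm_*$, and
$$
t_1^{d/2}\|P_{t_1}\nu\|=o(m_*). \tag{17}
$$

*Step 1: removing the point masses.* Let $\nu_J$ be the part of $\nu$ on $J$. Put
$$
f_J=\prod_{z\in S}\Big(1-\frac L{D(z)}\Big)\nu_J,\qquad f=\sum_Jf_J .
$$
The product preserves mass, commutes with $P_t$, and is bounded on $L^2(\mu_n)$. Write each factor as $E_z+W/D(z)$, where $E_z$ is multiplication by $1-a_n/a_n(z)$, and expand. The term with no $W$ vanishes, because $\prod_zE_z=0$ on $S$. In every other term, the output of the rightmost $W$ is
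$$
x\mapsto\frac2{\sigma_\eta a_n(z)}\sum_{y\in J}\alpha_y\,\eta_\varepsilon(x-y)E(y), \tag{18}
$$
where $E$ is a possibly empty product of the $E_{z'}$. The remaining factors are bounded on $L^\infty$, and each enlarges supports by at most $\varepsilon$.

In case (b), the function (18) is $O(m_J\varepsilon^{-d})$. In case (a), Kergin interpolation gives
$$
\Big|\sum_{y\in J}\alpha_yF\Big(\frac{y-y_J}\varepsilon\Big)\Big|\le Cm_J\|F\|_{C^k(B(0,C))}. \tag{19}
$$
By (2), applied to the derivatives of $\eta(|\cdot|)$, we have $E_z(y_J+\varepsilon\,\cdot)\to0$ in $C^k_{\rm loc}$. So (18) is again $O(m_J\varepsilon^{-d})$, and every term containing some $E_z$ is $o(m_J\varepsilon^{-d})$. Applying (2) to the one remaining term gives, in case (a),
$$
f_J=\rho(y_\infty)^{-1}\sum_{y\in J}\alpha_y\,\eta_\varepsilon^{*k}(\cdot-y)+o(m_J\varepsilon^{-d})\quad\text{uniformly}. \tag{20}
$$
In both cases $f_J$ is supported in $B(y_J,C\varepsilon)$, and Lemma 4.3 gives
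$$
|P_{t_0}f_J(x)|\le Cm_J\,t_0^{-d}e^{-|x-y_J|/t_0}. \tag{21}
$$

*Step 2: choosing a scale.* For $t\in[t_0,t_1]$ define
$$
M(t)=t^{d/2}\|\omega_tP_tf\|,\qquad\Phi(t)=t^{d/2}\|e^{\operatorname{dist}(\cdot,S)/(2t)}\omega_tP_tf\| .
$$
Normalize $\nu$ so that $\max(m_*,\max M)=1$. By (17), $M(t_1)\to0$. By (16) and (21), $\Phi(t_0)\le Cm_*$. By (6), both $M$ and $\Phi$ grow by at most a constant factor on $[t,2t]$. With Cauchy–Schwarz, (6) also gives $\Phi(2t)\le C(M(t)\Phi(t))^{1/2}$. Hence $\Phi\le C$ on $[t_0,t_1]$. There are two alternatives.

- **(I)** $m_*\ge c$. Take $t=t_0$, and $y=y_J$ for a group attaining $m_*$.
- **(II)** $m_*\to0$. Take $t$ with $M(t)=1$. Then $t/t_0\to\infty$. Since $\Phi(t)\le C$, there are a fixed $R$ and a point $y\in S$ with $t^{d/2}\omega_t(y)\|\mathbf 1_{B(y,Rt)}P_tf\|\ge c$.

*Step 3: blow-up.* Rescale around $y$ at scale $t$, and put $U_{n,\theta}=t^d\omega_t(y)(P_{\theta t}f)^\sharp$. Let $\xi_j$ be the distinct finite limits of the points $(z-y)/t$, $z\in S$. Let $k_j$ be their multiplicities and $k'=\sum_jk_j$. We claim that any local weak limit $U_\theta$ satisfies
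$$
\|U_\theta\|_{L^2(\mathbb R^d)}\le C\theta^{-d/2-(k'-1)-\gamma}\qquad\text{for large }\theta. \tag{22}
$$
If $t/t_1\to0$, then $\omega_{\theta t}(y+t\xi)/\omega_t(y)$ converges locally uniformly to a positive multiple of $\theta^{\gamma-1}\prod_j(\theta+|\xi-\xi_j|)^{k_j}$. So (22) follows from $M\le1$. If $t/t_1\ge c$, then $\omega_t(y)\asymp1$, and $M(t_1)\to0$ forces $U_\theta=0$ for large $\theta$.

Suppose that $U_\theta=e^{-(\theta^2-\theta_0^2)\mathcal L}\Lambda$, where $\Lambda$ is a compactly supported distribution or an exponentially decaying function. If $\Lambda$ has a nonzero moment of order $l$, then Plancherel's theorem on $|\zeta|\le1/\theta$ gives $\|U_\theta\|_{L^2}\ge c\theta^{-d/2-l}$ for large $\theta$. Thus (22) implies that
$$
\Lambda\text{ annihilates all polynomials of degree less than }k'. \tag{23}
$$

*Step 4: alternative (I).* Here $k'=|J|$. By (16) and Step 1, the rescaled functions below grow at most polynomially, and the other groups disappear locally.

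In case (a), (19) shows that $\omega_t(y)\sum_{z\in J}\alpha_z\delta^{\rm Dirac}_{(z-y)/\varepsilon}$ converges to a compactly supported distribution. Since $m_*\ge c$, it has a nonzero moment of order less than $k'$. By (20), $t^d\omega_t(y)f^\sharp$ converges to a positive multiple $\Lambda$ of its convolution with $\eta(|\cdot|)^{*k}$. This convolution preserves the lowest nonzero moments.

In case (b), take $\Lambda=\lim U_{n,1}$. By (21) and conservation of mass, it decays exponentially and has nonzero integral.

In both cases Lemma 4.6 applies, and we contradict (23).

*Step 5: alternative (II).* For fixed $\theta\le1$, the functions $(1+|\xi|)^{-k}U_{n,\theta}$ are bounded in $L^2$, by (16) and $M\le1$. The bound $\Phi\le C$ shows that their weak limits satisfy
$$
\Big\|e^{\operatorname{dist}(\xi,\{\xi_j\})/(2\theta)}\prod_j\min(1,\theta+|\xi-\xi_j|)^{k_j}\;U_\theta\Big\|_{L^2(\mathbb R^d)}\le C\theta^{1-\gamma-d/2}. \tag{24}
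$$
By Lemma 4.6 and a diagonal argument, $U_{n,\theta}\to U_\theta$ in $L^2_{\rm loc}$ for every $\theta>0$, and the limits solve the heat equation in the time $\theta^2$. By the choice of $y$, $U_1\ne0$.

By (24), $\|U_\theta\|_{L^2}$ grows at most polynomially as $\theta\to0$. Taking Fourier transforms, we find $U_\theta=e^{-\theta^2\mathcal L}\Lambda$ for a nonzero tempered distribution $\Lambda$. The exponential weight in (24) shows that $\Lambda$ is supported in $\{\xi_j\}$. If $\Lambda$ has order $l_j$ at $\xi_j$, then the $L^2$ norm of $U_\theta$ near $\xi_j$ is comparable to $\theta^{-d/2-l_j}$ as $\theta\to0$. So (24) gives $l_j\le k_j-1+\gamma$, that is, $l_j\le k_j-1$.

Choose $j$ and $\beta$, with $|\beta|=l_j$, such that the derivative $\partial^\beta$ at $\xi_j$ has a nonzero coefficient in $\Lambda$. Then $\Lambda$ does not annihilate
$$
(\xi-\xi_j)^\beta\prod_{i\ne j}\big((\xi-\xi_i)\cdot(\xi_j-\xi_i)\big)^{k_i}.
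$$
This polynomial has degree less than $k'$, contradicting (23). ∎

**Proposition 4.11. Convergence when $r$ is far below $h$.** *Assume W.2, $s>d/2$ and $N\to\infty$. Let $j=\lceil s/2\rceil$ and $0<b\le1/(4j)$, and suppose that $r\le h^{1+b}$. Then $\|u_n-g\|_\infty\le\operatorname{Lip}(g)\,h^{b/2}$ for large $n$.*

*Proof.* Assume $\operatorname{Lip}(g)=1$. Let $\gamma\in(0,b/2]$ be small, and define $X,G,A$ with $t=h^{1+\gamma}$ and $m>j+d+4s/b$. Multiplicative constants may depend on $\gamma$, but the constants $C$ in exponents depend only on $d$ and $s$. We write $O(h^\infty)$ for quantities smaller than every power of $h$.

Since $\varepsilon\le r\le t\le h$, we have $\tau\le t^{2s-d}\le1$, and hence $n\le\varepsilon^{-2s}$. Also $\varepsilon/t\le\varepsilon^{b/4}$. Therefore $nG(D)\le Ct^{-d}$ and $n(\varepsilon/t)^{2(m-j)}\le1$. By Lemma 4.4, the full kernels, including their diagonal parts, satisfy
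$$
G(x,y)\le Ct^{-d},\qquad|A(x,y)|+|X^{-j}A(x,y)|\le Ck_t(x,y). \tag{25}
$$

*Step 1: clusters.* Join two labels if their distance is at most $t\log^2N$, and call the connected components clusters. By Lemma 4.1(c), the labels are $h^{2+\gamma}$-separated. Each cluster has at most $K=\lceil3/\gamma\rceil$ points, since otherwise one of the products in Lemma 4.1(c) would be at most $(Kh^\gamma\log^2N)^K$. We claim that for every cluster $S$ and every $\nu=\sum_{z\in S}\alpha_z\delta_z$,
$$
t^d\langle\nu,G\nu\rangle\ge c\,h^{2+8\gamma}\max_z\alpha_z^2. \tag{26}
$$

Suppose first that $\eta(|\cdot|)$ is smooth. Use $G\ge cP_t^2$ and Lemma 4.10 with $t_1=t$. Take $t_0=\varepsilon$ if $\varepsilon\ge h^4$, and $t_0=h^3$ otherwise. Then $t_0/t_1\ge h^3$, and the product in (15) is at least $h^{1+\gamma}$. The constant is uniform over clusters, because we may apply the lemma to the worst cluster for each $n$. This gives (26).

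Suppose instead that $s\le d/2+1$, and let $\varrho=h^{2+2\gamma}$. If $\varrho\le\varepsilon$, use $G\ge c(\varepsilon/t)^{2s}$ and $n\ge\varepsilon^{-d}$. If $\varrho>\varepsilon$, use $G\ge c(\varrho/t)^{2s}P_\varrho^2$. By (7), half the mass of $P_\varrho\delta_z$ lies in $B(z,C\varrho)$, so $\|P_\varrho\delta_z\|^2\ge c\varrho^{-d}$, while the cross terms are $O(h^\infty)$. Either way,
$$
t^d\langle\nu,G\nu\rangle\ge c(\varrho/t)^{2s-d}\sum_z\alpha_z^2\ge c\,h^{2+2\gamma}\sum_z\alpha_z^2 .
$$

*Step 2: local interpolation.* Let $IF$ be the unique function $G\nu$, with $\nu$ supported in $Z$, that equals $F$ on $Z$. For a cluster $S$ put
$$
|F|_S=\sup\{|\langle\nu,F\rangle|:\ \operatorname{supp}\nu\subset S,\ t^d\langle\nu,G\nu\rangle\le1\}.
$$
By (26), $|F|_S\le Ch^{-1-4\gamma}\max_S|F|$. Since $X^{2j}\le G$, also $|X^jH|_S\le t^{-d/2}\|H\|$.

By Lemma 4.4(ii), the entries of $(G(z,z'))_{z,z'\in Z}$ between different clusters are $O(h^\infty)$. By (26), the inverse of this matrix differs by $O(h^\infty)$ from the inverse of its block diagonal part. Hence $IF=\sum_SG\nu_S+O(h^\infty)\|F\|_\infty$, where $\nu_S$ is supported in $S$ and $G\nu_S=F$ on $S$. From $\langle\nu_S,G\nu_S\rangle=\langle\nu_S,F\rangle$ and (25),
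$$
|G\nu_S(x)|\le G(x,x)^{1/2}\langle\nu_S,G\nu_S\rangle^{1/2}\le C|F|_S .
$$
At most one cluster lies within $\frac12t\log^2N$ of $x$, and the others contribute $O(h^\infty)\|F\|_\infty$. Therefore
$$
\|IF\|_\infty\le Ch^{-1-4\gamma}\|F\|_\infty, \tag{27}
$$
$$
|IX^jH(x)|\le C(\log N)^d\max_{B(x,Ct\log^2N)}|H|+O(h^\infty)\|H\|_\infty. \tag{28}
$$
To obtain (28), split $H$ at distance $t\log^2N$ from the nearby cluster. Use the second bound on $|\cdot|_S$ for the near part. For the far part use the first bound and Lemma 4.4(ii).

*Step 3: a uniform bound.* Put $B=(1-I)A$. By (25), and (28) with $H=X^{-j}A\delta_y$, the kernel of $B$ is bounded by $(\log N)^Ck_t$.

Let $v$ be arbitrary and $p=(1-B)v$. The function $v'=Bv$ vanishes on $Z$, and $t^{2s}L^sv'=G^{-1}Ap$ outside $Z$. Thus $t^{2s}\mathcal E(v')\le C\|p\|\|v'\|$, and (11) gives
$$
\|v\|\le C(\bar r/t)^{2s}\|(1-B)v\|.
$$
Apply this to $\chi v$, and use Lemma 4.8 with $\mathfrak m=\mu_n$ and $k=k_t$:
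$$
\|v\|_{(R)}\le h^{-C\gamma}\big(R^{d/2}\|p\|_\infty+(t/R)^\varsigma\|v\|_{(R)}\big).
$$
Choose $R=h^{-C'\gamma}t$, with $C'=C'(d,s)$ large enough to absorb the last term. Then $v=p+Bv$ and the last assertion of Lemma 4.8 yield
$$
\|v\|_\infty\le h^{-C\gamma}\|(1-B)v\|_\infty. \tag{29}
$$

*Step 4: conclusion.* Applying $1-I$ to (9) gives $(1-B)u_n=Ig$. Let $t'=h^{1+b}\ge\varepsilon$, $X'=(1+t'^2L)^{-1}$ and $\tilde g=X'^jg$. By Lemma 4.4(ii), $\|g-\tilde g\|_\infty\le Ct'$. Moreover,
$$
(1-B)(u_n-\tilde g)=I(g-\tilde g)-(1-I)X^jH,\qquad H=(X^{-1}X')^j(g-Ag).
$$
The operator $X^{-1}X'=(t/t')^2+(1-(t/t')^2)X'$ has norm at most $2(t/t')^2$ on $L^\infty$. Since $s>1$, Lemma 4.4(i) gives $\|H\|_\infty\le Ch^{1-2jb}\le Ch^{1/2}$. By (27)–(29),
$$
\|u_n-\tilde g\|_\infty\le h^{-C\gamma}(h^b+h^{1/2}).
$$
A sufficiently small $\gamma$ completes the proof. ∎

### 4.5 Proofs of the Main Results

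*Proof of Theorem 3.3.* (1) Here $\bar r=r$. For the error bound, apply Proposition 4.9 with $f=g$ and use Lemma 4.4(i). For arbitrary labels, let $f$ be their extension by zero, and use the boundedness of $A$ on $L^\infty$.

(2) Let $M$ be a large constant, and choose $\lambda\in2\pi\mathbb N$ with $M\le\lambda r\le2M$. Then $1/\lambda\ge\varepsilon$ for large $n$. Take $g(x)=\lambda^{-1}\sin(\lambda x\cdot e_1)$. By (1), $\|u_n\|\le C/\lambda$. Also $\mathcal E(u_n)\le\mathcal E(g\mathbf 1_Z)\le Cr^{-2s}\lambda^{-2}$.

Let $[v]^2$ denote the left side of (3) with $t=1/\lambda$. Then $[v]\le C\|v\|$ and $[g]\ge c/\lambda$. Splitting the spectrum at $\lambda^2$ and using (3), we get
$$
[u_n]^2\le C\langle u_n,(\lambda^{-2}L)^\varsigma u_n\rangle\le CM^{-2\varsigma}\big(\|u_n\|^2+r^{2s}\mathcal E(u_n)\big)\le CM^{-2\varsigma}\lambda^{-2}.
$$
For large $M$ it follows that $\|u_n-g\|\ge c/\lambda\ge c'r$.

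(3) Choose $b$ as in Proposition 4.11, with also $bC_1\le\frac12\min(1,2s)$. If $r\ge h^{1+b}$, then Proposition 4.9 and Lemma 4.4(i) give the claim. For $s\le d/2$ this is always the case, because $Nr^d\ge n\varepsilon^d\ge1$. If $r<h^{1+b}$, apply Proposition 4.11. ∎

*Proof of Theorem 3.1.* If $N\to\infty$ and $\kappa=\infty$, the result follows from Theorem 3.3. So assume that $\kappa<\infty$ or that $N$ is constant. Let $\kappa_n'=\min(1,\kappa_n)$ and write $L^su_n=\kappa_n'\nu_\alpha$. Then $\int\alpha\,d\mu_Z=0$.

For an eigenpair $(\lambda,\psi)$ of $\Delta_\rho$, put $\psi_n=e^\lambda P_1\psi$. By Lemma 4.5, $\psi_n\to\psi$ uniformly and $L^s\psi_n\to\lambda^s\psi$ in $\mathrm{TL}^2$. We have
$$
\langle u_n,L^s\psi_n\rangle=\kappa_n'\int\alpha\psi_n\,d\mu_Z. \tag{30}
$$

**Bounds.** We claim that $\mathcal E(u_n)\le C\kappa_n'$ and $\|\alpha\|_Z\le C$. If $\kappa<\infty$, compare $u_n$ with $g\mathbf 1_Z$, and use $\|L^su_n\|^2\le C\varepsilon^{-2s}\mathcal E(u_n)$. If $\kappa=\infty$, then $N$ is constant. Choose $N$ eigenfunctions whose restrictions to $Z$ form a basis of $\mathbb R^Z$. A bounded combination of the corresponding $\psi_n$ interpolates the labels, which bounds the energy. Equation (30) then bounds $\alpha$.

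Apply (10) and the spectral gap to $u_n-\langle u_n,1\rangle$. Since the labels are bounded, so is $\langle u_n,1\rangle$. Hence $\|u_n\|\le C$.

Now use (9) with $t=1$:
$$
u_n=w_n+\mathsf d\,\alpha\mathbf 1_Z,\qquad w_n=Au_n+\kappa_n'\int G^\circ(\cdot,z)\alpha(z)\,d\mu_Z(z),\qquad\mathsf d=\frac{\kappa_n'}{\kappa_n}\big(a^{-s}+o(1)\big). \tag{31}
$$
Lemma 4.4(iii) gives
$$
\lim_{t'\to0}\ \limsup_{n\to\infty}\ \kappa_n'\sup_x\int G_1(x,z)\,d\mu_Z(z)=0. \tag{32}
$$
Indeed, $\kappa_n'\tau/N\le1$. The term $\kappa_n'\Theta(t')/N$ tends to zero if $N\to\infty$. For constant $N$, it is $O(t'^{2s-d})$ if $s>d/2$, and otherwise $\kappa_n'\to0$.

We have $\|u_n\|_\infty+\|\alpha\|_\infty\le C(1+\|w_n\|_\infty)$. For $\alpha$ this follows from (31) if $\kappa<\infty$, and from $\|\alpha\|_Z\le C$ if $N$ is constant. In the formula for $w_n$, the contributions of $A^\circ$ and $G_2$ are bounded by the $L^2$ estimates. Those of $A(D)=o(1)$ and $G_1$ can be absorbed when $t'$ is small. So $w_n$, $u_n$ and $\alpha$ are uniformly bounded.

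**Compactness.** By (32), discarding the heat times below $t'^2$ in both terms of $w_n$ causes a uniformly small error. For the remaining times, put $\theta_0=t'^2/2$ and use
$$
Q_\theta=e^{-\theta_0L}Q_{\theta-\theta_0}+Q_{\theta_0}e^{-(\theta-\theta_0)D}.
$$
By (7), what is left of $w_n$ equals $e^{-\theta_0L}f_n+o(1)$ with $\|f_n\|_\infty\le C_{t'}$. By Lemma 4.5(ii) and a diagonal argument, every subsequence of $w_n$ has a further subsequence converging uniformly to a continuous function $u$. Since $u_n=w_n$ outside $Z$ and $N/n\to0$, the convergence stated in the theorem holds along this subsequence. It remains to identify $u$.

**Critical and Ill-Posed Cases.** Let $\kappa<\infty$. By (31), $\alpha-\max(1,\kappa)\,a^s(g-u)\to0$ uniformly on $Z$. Also $\mu_Z\to\pi$ weakly. Passing to the limit in (30) and in $\int\alpha\,d\mu_Z=0$ gives, for every eigenpair,
$$
\lambda^s\int u\psi\,d\mu=\kappa\int a^s(g-u)\psi\,d\pi,\qquad\int a^s(g-u)\,d\pi=0. \tag{33}
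$$
If $\kappa=0$, then $u$ is the stated constant. If $\kappa>0$, the right side of the first equation is a bounded functional of $\psi\in\mathcal H^s$. Hence $u\in\mathcal H^s$, and (33) is the Euler–Lagrange equation of the strictly convex functional in case 2.

**Well-Posed Case with Constant $N$.** Here $\mathsf d\to0$, so $u=g$ on $Z$. Along a subsequence $\alpha\to\alpha_\infty$, and (30) gives $\lambda^s\int u\psi\,d\mu=\int\alpha_\infty\psi\,d\mu_Z$. Since $s>d/2$, it follows that $u\in\mathcal H^s$, and that $u$ is $\mathcal E_\infty$-orthogonal to all functions vanishing on $Z$. So $u$ is the unique constrained minimizer.

In each case the limit is unique, and the whole sequence converges. ∎

*Proof of Corollary 3.2.* Sufficiency is case 1 of Theorem 3.1. If $\kappa_n\not\to\infty$, then along a subsequence $\kappa_n\to\kappa<\infty$, and the preceding proof gives a limit $u$ satisfying (33). If $u=g$, then (33) forces $g$ to be constant. ∎

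## References

[1] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.

[2] L. Bungert, J. Calder, M. Mihailescu, K. Houssou, A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783.

[3] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.

[4] J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.

[5] D. Cioranescu, F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[6] E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.

[7] M. M. Dunlop, D. Slepčev, A. M. Stuart, M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Appl. Comput. Harmon. Anal.* 49, 2020.

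[8] N. García Trillos, D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220, 2016.

[9] N. García Trillos, D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018.

[10] A. Grigor'yan. Gaussian upper bounds for the heat kernel on arbitrary manifolds. *J. Differential Geom.* 45, 1997.

[11] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.

[12] S. Kunis, D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119.

[13] S. Mercer, Y. van Gennip. Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948.

[14] C. A. Micchelli, P. Milman. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory* 29, 1980.

[15] B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NIPS*, 2009.

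[16] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[17] C. E. Shin, Q. Sun. Stability of localized operators. *J. Funct. Anal.* 256, 2009.

[18] L. Simon. Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* 5, 1997.

[19] J. Sjöstrand. Wiener type algebras of pseudodifferential operators. *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

[20] D. Slepčev, M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.* 51, 2019.

[21] A. Weihs, A. L. Bertozzi, M. Thorpe. Analysis of semi-supervised learning on hypergraphs. arXiv:2510.25354.

[22] A. Weihs, A. L. Bertozzi, M. Thorpe. Higher-order regularization learning on hypergraphs. arXiv:2510.26533.

[23] A. Weihs, M. Thorpe. Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels. arXiv:2303.07818.

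[24] X. Zhou, M. Belkin. Semi-supervised learning by higher order regularization. *AISTATS*, 2011.

[25] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.
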